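\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\K{\mathfrak{K}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\djn}{\mathrm{dj}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Operational meaning of the discontinuity jumps of the quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proved that the maximal discontinuity jump $J$ of the relative entropy associated with a quantum channel is the simulation error that no finite amount of communication can remove. If a channel between separable Hilbert spaces has finite entanglement-assisted capacity $C$ and is simulated by shared entanglement and classical communication at rate $r$, then the least worst-case relative entropy error per use tends to $\max\{C-r,J\}$. Under a mean energy constraint with finite constrained capacity, the limit is the concave envelope of this expression as a function of the energy. For channels with finite constrained capacity and no jumps we also obtain the trace norm reverse Shannon theorem under a peak energy constraint. Finally, $J$ is shown to give the per-copy redundancy of a countable family of states with finite Holevo capacity.
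\end{abstract}

\section{Introduction}

The quantum relative entropy is lower semicontinuous but not continuous. If sequences of states $\{\rho_k\}$ and $\{\sigma_k\}$ converge to states $\rho_0$ and $\sigma_0$ with $D(\rho_0\|\sigma_0)<+\infty$, the amount lost in the limit is the \emph{discontinuity jump}
$$
\djn(\{D(\rho_k\|\sigma_k)\})\doteq\limsup_{k\to+\infty}D(\rho_k\|\sigma_k)-D(\rho_0\|\sigma_0).
$$
Shirokov \cite{Sh} proved that
\begin{equation}\label{nmp}
\djn(\{D(\Phi(\rho_k)\|\Phi(\sigma_k))\})\leq\djn(\{D(\rho_k\|\sigma_k)\})
\end{equation}
for every quantum operation $\Phi$. He strengthened this in \cite{Sh-dist} and studied the jumps of other entropic quantities in \cite{Sh-disc}. In these works the jump serves continuity analysis. But a quantity that obeys a data processing inequality may be expected to answer an information-theoretic question of its own. In this article we show that it does.

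The question concerns channel simulation. By the quantum reverse Shannon theorem \cite{BDHSW,BCR}, a finite-dimensional channel $\Phi$ can be simulated by means of shared entanglement and classical communication at any rate above its entanglement-assisted capacity $C$ \cite{BSST}. We consider channels between arbitrary separable Hilbert spaces. As in Wyner's work on simulation \cite{Wyner}, we measure the error by the relative entropy per use, and we take the worst case over all inputs, including those entangled across the uses and with a reference system $R$.

Consider the pairs $(\omega_{BR},\omega_B\otimes\omega_R)$, where $\omega_{BR}$ is an output of $\Phi\otimes\mathrm{Id}_R$, together with all their images under channels. The capacity $C$ is the supremum of the relative entropy on this set of pairs. Let $J$ be the supremum of its \emph{jumps} on the same set. Denote by $\Delta_n(M)$ the least relative entropy error with which $\Phi^{\otimes n}$ can be simulated by using $M$ messages. We prove that, if $C<+\infty$, then
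\begin{equation}\label{intro}
\inf_M\Delta_n(M)=nJ\quad\forall n,\qquad
\lim_{n\to+\infty}\frac1n\,\Delta_n(\lceil e^{nr}\rceil)=\max\{C-r,J\}\quad\forall r\geq0.
\end{equation}
Thus each nat of communication removes one nat of error up to the rate $C-J$, and further communication removes nothing. In particular, for such a channel the reverse Shannon theorem holds in relative entropy if and only if there are no jumps.

Theorem \ref{main} extends (\ref{intro}) to any mean energy constraint for which the capacity is finite. If the Hamiltonian has discrete spectrum of finite multiplicity, $J$ is simply the maximal jump of the mutual information of the channel on the admissible input states (Proposition \ref{tail}). Section 5 contains two applications. The first is a trace norm reverse Shannon theorem under a peak energy constraint for channels without jumps. It covers every channel with finitely many bosonic input modes and a photon number constraint. The second is a formula for the redundancy of a countable family of states with finite Holevo capacity.

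In finite dimensions $J=0$, and (\ref{intro}) follows easily from known simulation theorems. Recent work on simulation determines the decay of the fidelity below capacity \cite{SCE} and shows that reversibility can fail for maximal distance measures \cite{RLBT}. The closest precedent we know for the term $J$ is classical. Hosseini and Santhanam \cite{HS} showed that the per-symbol redundancy of a class of memoryless sources on a countable alphabet equals its ``tail redundancy''. Our Theorem \ref{red} is a quantum counterpart of their result.

To prove (\ref{intro}) we split the output into a finite-dimensional part, which is simulated, and a tail, which is replaced by a fixed state. Treating the two parts separately gives only the bound $\max\{C-r,0\}+J$. The exact value requires a trade-off between them that works for superpositions of inputs. We obtain it from a bounded observable on the input, constructed by a separation argument, which the sender measures to choose the protocol.

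\section{Preliminaries}

\subsection{Basic notations}

All Hilbert spaces are separable, all logarithms are natural, and $S$ is the von Neumann entropy. Identity operators and maps on tensor factors are omitted, so that $\Phi(\psi)$ stands for $\Phi\otimes\mathrm{Id}_R(\psi)$. A vector and the corresponding rank one operator are denoted by the same letter. For an operator $F$ on $\H_A$ we write $F_n$ for the sum of its $n$ copies acting on the factors of $\H_A^{\otimes n}$. We put $\bar p=1-p$ for numbers and $\bar P=I-P$ for projectors.

For bounded operators $G_1,G_2$, a positive operator $\psi$ and $\eta>0$ we have
\begin{equation}\label{CS}
(G_1+G_2)\psi(G_1+G_2)^*\leq(1+\eta)G_1\psi G_1^*+(1+1/\eta)G_2\psi G_2^*.
\end{equation}
If $\dim\H_X=d<+\infty$ and $\pi_X=I/d$, averaging over the $d^2$ Weyl unitaries gives
\begin{equation}\label{Weyl}
\omega_{XY}\leq d^2\,\pi_X\otimes\omega_Y.
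\end{equation}

\subsection{The relative entropy and the mutual information}

We use Lindblad's extension $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)+\Tr\sigma-\Tr\rho$ to positive trace class operators \cite{L}. It is nonnegative, lower semicontinuous, monotone under channels and additive on orthogonal direct sums. It also has the following properties \cite[Ch.~5]{OP}:
\begin{itemize}
\item if $\sigma_1\leq c\sigma_2$ with $c>0$, then
\begin{equation}\label{dom}
D(\rho\|\sigma_2)\leq D(\rho\|\sigma_1)+\Tr\rho\,\ln c+\Tr\sigma_2-\Tr\sigma_1;
\end{equation}
\item for any states $\omega_{XY}$, $\sigma_X$ and $\tau_Y$,
\begin{equation}\label{chain}
D(\omega_{XY}\|\sigma_X\otimes\tau_Y)=D(\omega_X\|\sigma_X)+D(\omega_{XY}\|\omega_X\otimes\tau_Y).
\end{equation}
\end{itemize}

For $t\geq0$ let
$$
L_t(\rho\|\sigma)\doteq\Tr(\rho-e^t\sigma)_+=\min\{\Tr\vartheta\,:\,\vartheta\geq0,\ \rho\leq e^t\sigma+\vartheta\}.
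$$
This function is continuous in $(\rho,\sigma)$. It is nonincreasing in $t$, in $\sigma$ and under channels. Frenkel's formula \cite{Fr}, valid in infinite dimensions by \cite[Theorem 1]{Jen}, can be written for states as \cite{HT}
\begin{equation}\label{Fr}
D(\rho\|\sigma)=\int_0^{\infty}L_t(\rho\|\sigma)\,dt+\int_0^\infty e^{-t}L_t(\sigma\|\rho)\,dt.
\end{equation}
The second integral lies in $[0,1]$. Since $L_t(\rho\|\sigma)\leq\frac12\|\rho-\sigma\|_1$ for states, (\ref{Weyl}) and (\ref{Fr}) give
\begin{equation}\label{mix}
D(\omega\|\bar\eta\omega'+\eta\pi_X\otimes\omega_Y)\leq2\eta(1+\ln(d^2/\eta))
\end{equation}
for states $\omega,\omega'$ of $XY$ such that $\|\omega-\omega'\|_1\leq\eta$, where $0<\eta\leq1$ and $d=\dim\H_X$.

The mutual information is $I(X\!:\!Y)_\omega=D(\omega_{XY}\|\omega_X\otimes\omega_Y)$. Expanding $D(\omega\|\omega_X\otimes\omega_Y\otimes\omega_Z)$ by (\ref{chain}) in three ways, we get
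\begin{equation}\label{three}
I(X\!:\!Z)+I(Y\!:\!XZ)=I(Y\!:\!Z)+I(X\!:\!YZ)=I(X\!:\!Y)+I(XY\!:\!Z).
\end{equation}
Let $\dim\H_X=d<+\infty$. Then $I(X\!:\!Y)\leq2\ln d$. By the Alicki--Fannes--Winter bound \cite{W}, the values of $I(X\!:\!Y)$ at two states at trace distance $\eta$ differ by at most $O(\eta\ln d)+o(1)$ as $\eta\to0$, with both terms independent of $Y$ and the second independent of $d$. In this case we put $I(X\!:\!Y|Z)=I(X\!:\!YZ)-I(X\!:\!Z)\geq0$, so that (\ref{three}) gives
\begin{equation}\label{cmi}
I(Y\!:\!XZ)=I(Y\!:\!Z)+I(X\!:\!Y|Z).
\end{equation}

\subsection{Channels and simulators}

Let $\Phi$ be a channel from $A$ to $B$. An \emph{input} is a state $\psi$ of $AR$ with an arbitrary system $R$. We write $I(\rho,\Phi)=I(B\!:\!R)_{\Phi(\psi)}$, where $\psi$ is a purification of $\rho$. By monotonicity no other extension of $\rho$ gives a larger value.

Let $H$ be a positive self-adjoint operator on $\H_A$ whose spectrum contains $0$. The choice $H=0$ corresponds to the absence of a constraint. The \emph{energy} of an input $\psi$ is $\Tr H\psi_A$, and for $n$ uses it is $\sum_i\Tr H\psi_{A_i}$. The entanglement-assisted capacity is given by \cite{HSh}
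$$
C(E)\doteq\sup\{I(\rho,\Phi)\,:\,\Tr H\rho\leq E\},\qquad E>0.
$$

Two inputs can be combined into a \emph{flagged mixture} $p\psi\oplus\bar p\psi'$, in which the choice is recorded in the reference system. If $\omega$ and $\omega'$ are states of $XYR$ and $\theta=p\omega_Y+\bar p\omega'_Y$, then by (\ref{chain})
\begin{equation}\label{flag}
\begin{split}
I(Y\!:\!XR)_{p\omega\oplus\bar p\omega'}={}&p\,[I(Y\!:\!XR)_\omega+D(\omega_Y\|\theta)]\\
&+\bar p\,[I(Y\!:\!XR)_{\omega'}+D(\omega'_Y\|\theta)].
\end{split}
\end{equation}
Hence $I(\cdot,\Phi)$ and $C$ are concave, and $C$ is finite either everywhere or nowhere on $(0,+\infty)$. \emph{We assume throughout that it is finite.}

The next lemma adapts a classical argument \cite{Kem}.

\begin{lemma}\label{centre}
Let $\Xi$ be a channel from $A$ to $XY$ and $g$ a real affine function on a nonempty convex set $\mathcal S$ of states of $A$. Suppose that $I(Y\!:\!XR)_{\Xi(\psi)}\leq g(\psi_A)$ for all inputs with $\psi_A\in\mathcal S$. Then there is a state $\tau$ of $Y$ such that, for all these inputs,
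$$
D(\omega\|\omega_{XR}\otimes\tau)\leq g(\psi_A),\qquad\omega=\Xi(\psi).
$$
\end{lemma}

\begin{proof}
Put $a(\psi)=I(Y\!:\!XR)_{\Xi(\psi)}-g(\psi_A)$ and choose inputs $\psi^k$ with $a(\psi^k)\to a_*\doteq\sup a\leq0$. By (\ref{flag}) with $p=1/2$ and Pinsker's inequality, the states $\Xi(\psi^k)_Y$ form a Cauchy sequence. Let $\tau$ be its limit. Apply (\ref{flag}) to $\psi$ and $\psi^k$ and let $k\to+\infty$. Lower semicontinuity gives $a(\psi)+D(\omega_Y\|p\omega_Y+\bar p\tau)\leq a_*$ for all $p\in(0,1)$. It remains to let $p\to0$ and to use (\ref{chain}).
\end{proof}

\begin{definition}
An \emph{$M$-simulator} from $A$ to $B$ is a channel of the form
$$
\Psi(\rho)=\sum_{i=1}^M\mathcal D_i\bigl(\Tr_{AA'}[N_i(\rho\otimes\varsigma_{A'B'})]\bigr),
$$
where $\varsigma$ is a shared state, $\{N_i\}$ is the sender's POVM on $AA'$, and the receiver's maps $\mathcal D_i$ are channels from $B'$ to $B$.
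\end{definition}

This class is closed under composition with channels on either side. In particular, a simulator defined on a subspace extends to the whole space. Since $N_i\leq I$, the state $\sigma=M^{-1}\sum_i\mathcal D_i(\varsigma_{B'})$ satisfies
\begin{equation}\label{sim}
\Psi(\psi)\leq M\sigma\otimes\psi_R\quad\textrm{for all inputs }\psi.
\end{equation}

\subsection{Splitting of the output}

Fix an increasing sequence $\{P_m\}$ of finite rank projectors on $\H_B$ that converges strongly to $I$. Lemma \ref{centre} provides a state $\tau$ with $D(\Phi(\rho)\|\tau)\leq C(E)$ whenever $\Tr H\rho\leq E$. Measuring $\{P_m,\bar P_m\}$ gives $\Tr\bar P_m\Phi(\rho)\cdot\ln(1/\Tr\bar P_m\tau)\leq C(E)+\ln2$. Therefore
\begin{equation}\label{tight}
\delta_m(E)\doteq\sup\{\Tr\bar P_m\Phi(\rho)\,:\,\Tr H\rho\leq E\}\to0\quad\textrm{as }m\to+\infty.
\end{equation}

For a given $m$ put $\H_{B_0}=P_m\H_B\oplus\mathbb Ce_0$ and $\H_{B_1}=\bar P_m\H_B\oplus\mathbb Ce_1$, where $e_0,e_1$ are new unit vectors, and let $d=\dim\H_{B_0}$. We regard $\H_B$ as a subspace of $\H_{B_0}\otimes\H_{B_1}$ by means of the isometry
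$$
x\mapsto P_mx\otimes e_1+e_0\otimes\bar P_mx.
$$
The marginal on $B_1$ is given by the channel $\Lambda_m(\varrho)=\bar P_m\varrho\bar P_m\oplus[\Tr P_m\varrho]\,e_1$. Let $\Gamma_m=\Tr_{B_1}\circ\,\Phi$. For a state $\rho$ with purification $\psi$ define
$$
b_m(\rho)=I(\rho,\Gamma_m),\qquad j_m(\rho)=I(B_1\!:\!B_0R)_{\Phi(\psi)}.
$$
The function $b_m$ is concave and bounded by $2\ln d$. It is uniformly continuous, since close states have close purifications.

\begin{lemma}\label{split}
There is a universal bounded nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0+)=0$ such that, for any state $\rho=p\rho_1+\bar p\rho_2$ and $\delta=\Tr\bar P_m\Phi(\rho)$,
\begin{gather}
I(\rho,\Phi)\leq b_m(\rho)+j_m(\rho)\leq I(\rho,\Phi)+\varphi(\delta),\label{s1}\\
I(\rho,\Lambda_m\circ\Phi)\leq j_m(\rho)\leq I(\rho,\Lambda_m\circ\Phi)+\varphi(\delta),\label{s2}\\
pj_m(\rho_1)+\bar pj_m(\rho_2)\leq j_m(\rho)\leq pj_m(\rho_1)+\bar pj_m(\rho_2)+\varphi(\delta).\label{s3}
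\end{gather}
\end{lemma}

\begin{proof}
We first show that $I(B_0\!:\!B_1|R)\leq2h(\delta)$ for any state $\omega$ of $BR$, where $\delta=\Tr\bar P_m\omega_B$ and $h$ is the binary entropy. By continuity we may assume that $B$ and $R$ are finite-dimensional. Put $\omega^0=P_m\omega P_m$ and $\omega^1=\bar P_m\omega\bar P_m$. Then $\omega_{B_0R}\cong\omega^0\oplus\omega^1_R$ and $\omega_{B_1R}\cong\omega^0_R\oplus\omega^1$, so
$$
I(B_0\!:\!B_1|R)=[S(\omega^0\oplus\omega^1)-S(\omega)]+[S(\omega^0_R\oplus\omega^1_R)-S(\omega_R)].
$$
The first bracket is at most $h(\delta)$ because a projective measurement does not increase the average entropy. The second is at most $h(\delta)$ by concavity. For trivial $R$ we get $I(B_0\!:\!B_1)\leq2h(\delta)$. Now (\ref{s1}) and (\ref{s2}) follow from (\ref{three}) and (\ref{cmi}).

To prove (\ref{s3}), purify $\rho$ by $\sqrt p\,\psi_1\otimes|00\rangle+\sqrt{\bar p}\,\psi_2\otimes|11\rangle$, where $\psi_i$ purifies $\rho_i$ and the last two factors are qubits $X$ and $X'$. By (\ref{cmi}) and (\ref{flag}),
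$$
j_m(\rho)=pj_m(\rho_1)+\bar pj_m(\rho_2)+I(X\!:\!B_1)+I(X'\!:\!B_1|B_0RX).
$$
The last two terms lie in $[0,2\ln2]$ and vanish if $B_1$ is in the pure state $e_1$. The actual state is within trace distance $\sqrt\delta$ of such a state. Since $X$ and $X'$ are qubits, the Alicki--Fannes--Winter bound completes the proof.
\end{proof}

\section{The maximal jump of a channel}

Fix an infinite-dimensional Hilbert space $\H$. Let $\K(E)$ be the set of all pairs
$$
(\Theta(\omega_{BR}),\,\Theta(\omega_B\otimes\omega_R)),
$$
where $\omega=\Phi(\psi)$ for an input $\psi$ of energy at most $E$, and $\Theta$ is a channel from $BR$ to the system described by $\H$. The supremum of the relative entropy on $\K(E)$, and hence on its closure, is $C(E)$.

\begin{definition}
The \emph{maximal jump} $J(E)$ of the channel $\Phi$ is the supremum of $\djn(\{D(\rho_k\|\sigma_k)\})$ over all sequences $\{(\rho_k,\sigma_k)\}\subset\K(E)$ that converge to a pair of states.
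\end{definition}

Let $C_m(E)$ be the capacity of the channel $\Lambda_m\circ\Phi$. It is nonincreasing in $m$, since $\Lambda_{m+1}$ factors through $\Lambda_m$. Part B of the next proposition shows that the channels $\Theta$ serve only to compensate for a lack of compactness.

\begin{proposition}\label{tail}
{\rm A)} $J(E)=\lim_{m}C_m(E)$. In particular, $J$ is concave and $0\leq J\leq C$.

{\rm B)} If $H$ has discrete spectrum of finite multiplicity, then $J(E)$ is the supremum of $\,\limsup_kI(\rho_k,\Phi)-I(\rho_0,\Phi)$ over all sequences $\rho_k\to\rho_0$ with $\Tr H\rho_k\leq E$.
\end{proposition}

\begin{proof}
Choose states $\rho_m$ with purifications $\psi^m$ such that
\begin{equation}\label{opt}
\Tr H\rho_m\leq E,\qquad I(\rho_m,\Lambda_m\circ\Phi)\geq C_m(E)-1/m.
\end{equation}

A) Let $\Theta_m(\varrho)=\bar P_m\varrho\bar P_m\oplus[\Tr P_m\varrho]\,e$, where $e$ is a fixed unit vector orthogonal to $\H_{BR}$. Put $\omega=\Phi(\psi^m)$ and $\delta=\Tr\bar P_m\omega_B$. By (\ref{tight}), both $\Theta_m(\omega)$ and $\Theta_m(\omega_B\otimes\omega_R)$ tend to $e$. By additivity on direct sums, their relative entropy equals
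$$
I(\rho_m,\Lambda_m\circ\Phi)-D(\Tr_BP_m\omega\,\|\,\bar\delta\omega_R).
$$
Since $\Tr_BP_m\omega\leq\omega_R$, the subtracted term is at most $-\ln(1-\delta)$ by (\ref{dom}). Hence $J(E)\geq\lim_mC_m(E)$.

For the converse, fix $m$ and put $c=C_m(E)+\varphi(\delta_m(E))$. By (\ref{s2}) and Lemma \ref{centre} there is a state $\tau$ of $B_1$ such that $D(\omega\|\omega_{B_0R}\otimes\tau)\leq c$ for the output $\omega$ of every input of energy at most $E$. Put $\nu=\pi_{B_0}\otimes\tau$. By (\ref{Weyl}) and (\ref{Fr}),
\begin{equation}\label{int}
\int_{2\ln d}^\infty L_t(\omega\|\nu\otimes\omega_R)\,dt\leq c.
\end{equation}
We replace $\nu$ by $\omega_B$ with the help of a contraction of the kind used in \cite{DR}. For $K>0$ let $G$ be a contraction on $\H_{B_0B_1}$ with $G(K\omega_B+\nu)^{1/2}=(K\omega_B)^{1/2}$. Then $G\nu G^*\leq K\omega_B$, and the Powers--St{\o}rmer inequality gives
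$$
K\,\Tr(I-G)\omega_B(I-G)^*\leq\|(K\omega_B+\nu)^{1/2}-(K\omega_B)^{1/2}\|_2^2\leq1.
$$
Take $\eta>0$ and $K=e^{\eta t}$, and apply (\ref{CS}) to $G$ and $I-G$. We obtain
$$
L_{(1+\eta)t+\eta}(\omega\|\omega_B\otimes\omega_R)\leq(1+\eta)L_t(\omega\|\nu\otimes\omega_R)+(1+1/\eta)e^{-\eta t}.
$$
Together with (\ref{int}) and the monotonicity of $L_t$ under channels, this shows that
$$
\lim_{t_0\to+\infty}\ \sup_{(\rho,\sigma)\in\K(E)}\int_{t_0}^\infty L_t(\rho\|\sigma)\,dt\leq(1+\eta)^2c.
$$
For fixed $t_0$, the rest of the right side of (\ref{Fr}) is continuous in $(\rho,\sigma)$ by dominated convergence. So $J(E)\leq(1+\eta)^2c$. Now let $\eta\to0$ and $m\to+\infty$.

B) The supremum does not exceed $J(E)$, since convergent states have convergent purifications. The set $\{\rho:\Tr H\rho\leq E\}$ is compact in this case, so a subsequence of $\{\rho_m\}$ converges to a state $\rho_0$. For $l\leq m$, inequalities (\ref{s1}), (\ref{s2}) and (\ref{opt}) give
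$$
I(\rho_m,\Phi)\geq b_l(\rho_m)+C_m(E)-1/m-\varphi(\delta_l(E)).
$$
Let $m\to+\infty$ along the subsequence, and then let $l\to+\infty$. The function $b_l$ is continuous, and $\liminf_lb_l(\rho_0)\geq I(\rho_0,\Phi)$ by lower semicontinuity. So the jump along the subsequence is at least $J(E)$.
\end{proof}

\section{The main result}

Define the simulation error
$$
\Delta_n(M,E)\doteq\inf_\Psi\,\sup_\psi\,D(\Phi^{\otimes n}(\psi)\|\Psi(\psi)),
$$
where $\Psi$ runs over the $M$-simulators from $A^n$ to $B^n$ and $\psi$ over all states of $A^nR$ of energy at most $nE$. For $r\geq0$ put
$$
f_r(E)\doteq\sup\{p\,(C(x)-r)+\bar p\,J(y)\,:\,p\in[0,1],\ x,y>0,\ px+\bar py=E\}.
$$
Since $C$ and $J$ are concave, $f_r$ is the least concave majorant of $\max\{C-r,J\}$ on $(0,+\infty)$. If $H=0$, then $C$ and $J$ are constants and $f_r=\max\{C-r,J\}$.

\begin{theorem}\label{main}
Let $\Phi$ be a channel between separable Hilbert spaces, $H$ a positive operator on its input space with $0$ in its spectrum, and $E>0$. Assume that $C(E)<+\infty$.

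{\rm A)} For every $n$ we have $\,\inf_M\Delta_n(M,E)=nJ(E)$.

{\rm B)} For every $r\geq0$ we have
$$
\lim_{n\to+\infty}\frac1n\,\Delta_n(\lceil e^{nr}\rceil,E)=f_r(E).
$$
Moreover, $f_r(E)\to J(E)$ as $r\to+\infty$.
\end{theorem}

\begin{proof}
\emph{The lower bounds.} Let $\Psi$ be an $M$-simulator for $n$ uses and $\sigma$ the state in (\ref{sim}). Let $w(E)$ be the supremum of $D(\Phi^{\otimes n}(\psi)\|\Psi(\psi))$ over inputs of energy at most $nE$. Flagged mixtures show that $w$ is concave. By (\ref{sim}), (\ref{dom}) and (\ref{chain}), the error at $\psi$ is at least $I(B^n\!:\!R)_{\Phi^{\otimes n}(\psi)}-\ln M$. Product inputs therefore give
\begin{equation}\label{low1}
w(E)\geq nC(E)-\ln M.
\end{equation}

Now take the input $(\psi^m)^{\otimes n}$ with $\psi^m$ from (\ref{opt}), and write $R$ for its whole reference system. Let $\omega$, $\omega'$ and $\sigma'$ be the images under $\Lambda_m^{\otimes n}$ of the true output, the simulated output and $\sigma$. All three commute with the projector $Q=I-e_1^{\otimes n}$. As $m\to+\infty$, the numbers $p=\Tr Q\omega\leq n\delta_m(E)$ and $q=\Tr Q\sigma'$ tend to zero. We have $Q\omega'\leq MQ\sigma'\otimes\omega_R$ and $\bar Q\omega\leq(1-q)^{-1}\bar Q\sigma'\otimes\omega_R$. Hence (\ref{dom}) implies that
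\begin{align*}
D(Q\omega\|Q\sigma'\otimes\omega_R)&\leq D(Q\omega\|Q\omega')+p\ln M+q,\\
D(\bar Q\omega\|\bar Q\sigma'\otimes\omega_R)&\leq p-\ln(1-q).
\end{align*}
Here $D(Q\omega\|Q\omega')\leq D(\omega\|\omega')\leq w(E)$. The left sides add up to $D(\omega\|\sigma'\otimes\omega_R)$, which is at least $nI(\rho_m,\Lambda_m\circ\Phi)$ by (\ref{chain}). Letting $m\to+\infty$ and using Proposition \ref{tail}, we get
\begin{equation}\label{low2}
w(E)\geq nJ(E).
\end{equation}
This is the lower bound in A. Since (\ref{low1}) and (\ref{low2}) hold for all $E>0$ and $w$ is concave, for $M=\lceil e^{nr}\rceil$ we obtain $w(E)\geq nf_r(E)-\ln2$.

\smallskip
\emph{Reduction to a finite-dimensional output.} Fix $m$. Suppose that $j_m\leq g$ on the states of finite energy, where $g$ is a real affine function, and let $\tau$ be the state of $B_1$ given by Lemma \ref{centre}. Given an $M$-simulator $\Psi_0$ from $A^n$ to $B_0^n$, the receiver can append $\tau^{\otimes n}$ and apply at each site a channel from $B_0B_1$ to $B$ that fixes all states of $B$. The resulting $M$-simulator $\Psi$ satisfies
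\begin{equation}\label{glue}
D(\Phi^{\otimes n}(\psi)\|\Psi(\psi))\leq D(\Gamma_m^{\otimes n}(\psi)\|\Psi_0(\psi))+\sum_{i=1}^ng(\psi_{A_i})
\end{equation}
for all inputs of finite energy. Indeed, let $\omega^{(i)}$ be the marginal of $\Phi^{\otimes n}(\psi)$ on $B_0^nR$ and the first $i$ copies of $B_1$. Repeated use of (\ref{chain}) gives
$$
D(\omega^{(n)}\|\Psi_0(\psi)\otimes\tau^{\otimes n})=D(\omega^{(0)}\|\Psi_0(\psi))+\sum_{i=1}^nD(\omega^{(i)}\|\omega^{(i-1)}\otimes\tau).
$$
The $i$-th summand is at most $g(\psi_{A_i})$, because the outputs of the other uses can be included in the reference system of the $i$-th use.

Let $\ell$ be an affine majorant of $J$ on $(0,+\infty)$ and $\eps>0$. Put $\ell_k(x)=\ell(x)+k\eps(1+x)$. These functions are nondecreasing, since $\ell\geq0$ on $(0,+\infty)$. From now on $m$ is chosen by Lemma \ref{major} below. Then (\ref{s2}) shows that
\begin{equation}\label{jb}
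j_m(\rho)\leq\ell_2(\Tr H\rho)\quad\textrm{for all states $\rho$ of finite energy.}
\end{equation}

\smallskip
\emph{The upper bound in A.} Since $J$ is concave, we can choose $\ell$ with $\ell(E)=J(E)$. By (\ref{Weyl}) and Lemma \ref{shot} below, $\Gamma_m^{\otimes n}$ is within $6d^n/\sqrt M$ of an $M$-simulator in the diamond norm. By (\ref{mix}), mixing the output of this simulator with $\pi_{B_0}^{\otimes n}$ makes the first term on the right of (\ref{glue}) tend to zero as $M\to+\infty$, uniformly in $\psi$. So (\ref{jb}) gives $\inf_M\Delta_n(M,E)\leq n\ell_2(E)$. Letting $\eps\to0$ proves A.

By (\ref{s1}) and (\ref{jb}) we also have $C\leq2\ln d+\ell_2$. Hence $J(E)\leq f_r(E)\leq\ell_2(E)$ for $r\geq2\ln d$, which proves the last claim of B.

\smallskip
\emph{The upper bound in B.} Now let $\ell$ be any affine majorant of $\max\{C-r,J\}$. We will construct a bounded self-adjoint operator $F$ on $\H_A$ such that
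\begin{equation}\label{F}
F\geq rI,\qquad b_m(\rho)\leq\Tr F\rho,\qquad j_m(\rho)\leq r+\ell_4(\Tr H\rho)-\Tr F\rho,
\end{equation}
where the second inequality holds for all states and the third for all states of finite energy.

Consider the least concave majorant of $\max\{b_m,r\}$,
$$
u(\rho)=\sup\{p\,b_m(\rho_1)+\bar p\,r\,:\,\rho=p\rho_1+\bar p\rho_2\}.
$$
By (\ref{s1}) and Lemma \ref{major} we have $b_m(\rho)+j_m(\rho)\leq r+\ell_1(\Tr H\rho)$. Apply this inequality to $\rho_1$ and (\ref{jb}) to $\rho_2$. Then the upper bound in (\ref{s3}) and Lemma \ref{major} yield
\begin{equation}\label{uj}
u(\rho)+j_m(\rho)\leq r+\ell_3(\Tr H\rho)
\end{equation}
for all states of finite energy. It is essential here that mixtures of only two states are involved.

The function $u$ is bounded and uniformly continuous. To see this, note that the operators $p\rho_1$ in its definition are exactly the operators $\sqrt\rho\,T\sqrt\rho$ with $0\leq T\leq I$. They satisfy
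$$
\|\sqrt\rho\,T\sqrt\rho-\sqrt{\rho'}\,T\sqrt{\rho'}\|_1\leq2\|\rho-\rho'\|_1^{1/2},
$$
and the homogeneous extension of $b_m$ is uniformly continuous on the positive operators of trace at most one. It follows that for large $K$ the function
$$
\tilde u(Z)=\sup\{u(\rho)-K\|Z-\rho\|_1\,:\,\rho\textrm{ is a state}\}
$$
satisfies $u\leq\tilde u\leq u+\eps$ on states. It is concave and continuous on the whole space of self-adjoint trace class operators.

The function $v(\rho)=r+\ell_4(\Tr H\rho)-j_m(\rho)$ is convex on the states of finite energy by (\ref{s3}), and $\tilde u\leq v$ there by (\ref{uj}). By the Hahn--Banach theorem, a closed hyperplane separates the open set below the graph of $\tilde u$ from the epigraph of $v$. It is not vertical, since $\tilde u$ is defined everywhere. So it is the graph of a continuous affine function, whose restriction to states has the form $\rho\mapsto\Tr F\rho$ with $F$ bounded. This proves (\ref{F}).

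By Lemma \ref{var} below and the first two inequalities in (\ref{F}), for all large $n$ there is an $\lceil e^{nr}\rceil$-simulator $\Psi_0$ such that
$$
D(\Gamma_m^{\otimes n}(\psi)\|\Psi_0(\psi))\leq\Tr F_n\psi-nr+2\eps n\quad\textrm{for all }\psi.
$$
Use (\ref{glue}) with $g$ equal to the right side of the third inequality in (\ref{F}). The terms containing $F$ and $r$ cancel, and we get
$$
\Delta_n(\lceil e^{nr}\rceil,E)\leq n\ell_4(E)+2\eps n.
$$
Since $\eps$ is arbitrary and the infimum of $\ell(E)$ over the affine majorants is $f_r(E)$, the proof is complete.
\end{proof}

\begin{lemma}\label{major}
Let $\ell$ be an affine majorant of $J$ on $(0,+\infty)$ and $\eps>0$. If $m$ is large enough, then every state $\rho$ with $x=\Tr H\rho<+\infty$ satisfies
$$
I(\rho,\Lambda_m\circ\Phi)\leq\ell(x)+\eps(1+x),\qquad\varphi(\Tr\bar P_m\Phi(\rho))\leq\eps(1+x).
$$
\end{lemma}

\begin{proof}
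Write $\ell(x)=a+\lambda x$, where $a,\lambda\geq0$. Choose $x_1$ with $\eps x_1\geq a+\eps+\varphi(1)$, and a finite grid in $[0,x_1]$ containing both endpoints, with step $\eta$ such that $\lambda\eta\leq\eps/2$. For large $m$ we have $\varphi(\delta_m(x_1))\leq\eps$ and, by Proposition \ref{tail}, $C_m\leq\ell+\eps/2$ at the positive grid points. As $C_m$ is nondecreasing, both claims follow for $x\leq x_1$. For $x>x_1$ we have $\varphi(1)\leq\eps x$ and, since $C_m$ is concave and nonnegative, $C_m(x)\leq(x/x_1)C_m(x_1)\leq(\lambda+\eps)x$.
\end{proof}

The protocol in the next lemma is a variant of convex splitting \cite{ADJ} and port-based teleportation \cite{IH}. A minimax argument was used in \cite{CJT} to pass from a fixed input to all inputs. We give a proof that works in any dimension.

\begin{lemma}\label{shot}
Let $\Xi$ be a channel from $A$ to $B$ and $\sigma$ a state of $B$. Suppose that $L_t(\Xi(\psi)\|\sigma\otimes\psi_R)\leq\eps$ for all pure inputs with finite-dimensional $R$. Then for every $M$ there is an $M$-simulator $\Psi$ such that
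$$
\|\Xi-\Psi\|_\diamond\leq12\sqrt\eps+6\sqrt{e^t/M}.
$$
\end{lemma}

\begin{proof}
We may assume that $\eps\leq1$. Put $\gamma=e^t$. Let $V:\H_A\to\H_{BK}$ be a Stinespring isometry of $\Xi$ and $\varsigma\in\H_{BB'}$ a purification of $\sigma$. For a contraction $T:\H_{B'A}\to\H_K$ define $W_T:\H_A\to\H_{BK}$ by $W_Tx=\sqrt\gamma\,T(\varsigma\otimes x)$.

For $\psi$ as in the hypothesis we have $\Xi(\psi)\leq\gamma\sigma\otimes\psi_R+\vartheta$ with $\vartheta\geq0$ and $\Tr\vartheta\leq\eps$. The right side is purified by $(\sqrt\gamma\,\varsigma\otimes\psi)\oplus\zeta$, where $\zeta$ purifies $\vartheta$ and the direct sum refers to the purifying spaces. By Douglas' factorization lemma, a contraction on the purifying space maps this vector to $V\psi$. Its restriction $T$ to $\H_{B'A}$ satisfies $\|(V-W_T)\psi\|^2\leq\eps$.

The function $\Tr\rho(V-W_T)^*(V-W_T)$ is affine in the finite rank state $\rho$. It is convex and lower semicontinuous in $T$ on the set of contractions, which is compact in the weak operator topology. By the minimax theorem \cite{Fan} there is a single $T$ such that $W=W_T$ satisfies $\|V-W\|\leq\sqrt\eps$. In particular, $\|W\|\leq2$ and $\|W^*W-I\|\leq3\sqrt\eps$.

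Let the parties share $\varsigma^{\otimes M}$. Write $T_i$ for $T$ acting on $A$ and the $i$-th copy of $B'$. On the sender's space define
$$
Zy=\sqrt{\gamma/M}\,(T_1y\oplus\dots\oplus T_My),\qquad\textrm{so that}\quad Z^*Z=\frac\gamma M\sum_iT_i^*T_i.
$$
Let $\psi$ be any pure input, $\xi=\varsigma^{\otimes M}\otimes\psi$, and $\Pi_i$ the projector onto $\varsigma$ in the $i$-th pair. Then
$$
\xi_i\doteq(\gamma T_i^*T_i-W^*W)\xi=\bar\Pi_i\,\gamma T_i^*T_i\,\xi.
$$
These vectors are mutually orthogonal, since $\Pi_i\xi_i=0$ and $\Pi_i\xi_k=\xi_k$ for $k\neq i$. Also $\|\xi_i\|^2\leq\gamma\|W\psi\|^2\leq4\gamma$. Hence
$$
\|(I-Z^*Z)\xi\|\leq\eta\doteq3\sqrt\eps+2\sqrt{\gamma/M}.
$$
After enlarging the first summand by a copy of $\ker Z$ we can write $Z=U|Z|$ with an isometry $U$. Then $\|(U-Z)\xi\|=\|(I-|Z|)\xi\|\leq\eta$.

The sender applies $U$, measures the index $i$ of the summand and transmits it. The receiver outputs the $i$-th copy of $B$. If $U$ were replaced by $Z$, the result would be exactly $\Tr_KW\psi W^*$. Since $\|Z\xi\|=\|W\psi\|\leq2$, this operator is within $3\eta$ of the actual output and within $3\sqrt\eps$ of $\Xi(\psi)$ in the trace norm.
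\end{proof}

In the last two lemmas $\Gamma$ is a channel from $A$ to a system $X$ of dimension $d<+\infty$, and $F$ is a bounded self-adjoint operator such that $I(\rho,\Gamma)\leq\Tr F\rho$ for all states $\rho$. In particular, $F\geq0$.

\begin{lemma}\label{level}
For every $\eps>0$ there is $c>0$, depending only on $\eps$ and $d$, with the following property. For all $n$ and $y\geq0$, the restriction of $\Gamma^{\otimes n}$ to the spectral subspace $\{F_n\leq y\}$ is within $18e^{-cn}$ of an $\lceil e^{y+\eps n}\rceil$-simulator in the diamond norm.
\end{lemma}

\begin{proof}
Put $\eta=\eps/4$. Take the state $\tau$ given by Lemma \ref{centre} for $\Gamma$ and $g(\rho)=\Tr F\rho$, and let $\sigma=e^{-\eta}\tau+(1-e^{-\eta})\pi_X$. With $e^t=d^2/(1-e^{-\eta})$, inequalities (\ref{dom}) and (\ref{Weyl}) give
\begin{equation}\label{one}
D(\Gamma(\psi)\|\sigma\otimes\psi_R)\leq\Tr F\psi+\eta,\qquad\Gamma(\psi)\leq e^t\sigma\otimes\psi_R.
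\end{equation}
Let $\kappa=1+e^t$, $s=\min\{1,\eta/(t+\kappa)\}$ and $\alpha=1+s$. In the rest of the proof $R$ is finite-dimensional and $\psi_R$ is invertible.

Consider the sandwiched R\'enyi functional
$$
Q(\theta\|\nu)=\Tr(\nu^{-s/2\alpha}\theta\nu^{-s/2\alpha})^\alpha.
$$
It is nonincreasing in $\nu$, and $Q(a\theta\|b\nu)=a^\alpha b^{-s}Q(\theta\|\nu)$. Its monotonicity under two-outcome measurements gives $L_x(\theta\|\nu)\leq e^{-sx}Q(\theta\|\nu)$. For states with $\theta\leq e^t\nu$ we also have
\begin{equation}\label{Ren}
\ln Q(\theta\|\nu)\leq sD(\theta\|\nu)+\kappa s^2.
\end{equation}
Indeed, let $\theta=\sum_i\lambda_i|a_i\rangle\langle a_i|$ and $\nu=\sum_k\mu_k|b_k\rangle\langle b_k|$. Let $\xi$ be the Nussbaum--Szko{\l}a variable, equal to $\ln(\lambda_i/\mu_k)$ with probability $\lambda_i|\langle a_i|b_k\rangle|^2$. Then $\mathbb E\xi=D(\theta\|\nu)$, $\mathbb Ee^{-\xi}\leq1$ and $\mathbb Ee^\xi=\Tr\theta^2\nu^{-1}\leq e^t$. By the Araki--Lieb--Thirring inequality $Q(\theta\|\nu)\leq\mathbb Ee^{s\xi}$. Now (\ref{Ren}) follows from $e^{s\xi}\leq1+s\xi+s^2e^{|\xi|}$.

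For a completely positive map $\mathcal N$ with output $X$, let $q(\mathcal N,\sigma)$ be the supremum of $Q(\mathcal N(\psi)\|\sigma\otimes\psi_R)$ over pure inputs. For finite-dimensional $A$ this is the $\alpha$-th power of the completely bounded $1\to\alpha$ norm of the map $\sigma^{-s/2\alpha}\mathcal N(\cdot)\sigma^{-s/2\alpha}$ (cf.\ \cite{GW}). That norm is multiplicative on completely positive maps \cite[Theorem 11]{DJKR}, so
\begin{equation}\label{mult}
q(\mathcal N^{\otimes n},\sigma^{\otimes n})\leq q(\mathcal N,\sigma)^n.
\end{equation}
The same holds for any $A$: compress the input to tensor powers of finite-dimensional subspaces of $\H_A$ and use the continuity of $Q$ at invertible $\nu$.

We apply this to $\mathcal N(\rho)=\Gamma(e^{-sF/2}\rho\,e^{-sF/2})$. Given a unit vector $\psi$, write $e^{-sF/2}\psi=\sqrt z\,\psi'$ with a unit vector $\psi'$. Then $z\psi'_R\leq\psi_R$ and $1=z\Tr e^{sF}\psi'\geq z\exp(s\Tr F\psi')$. By (\ref{one}) and (\ref{Ren}),
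$$
Q(\mathcal N(\psi)\|\sigma\otimes\psi_R)\leq z\,Q(\Gamma(\psi')\|\sigma\otimes\psi'_R)\leq e^{s\eta+\kappa s^2}.
$$
Now let $\psi$ be a pure input for $n$ uses supported in $\{F_n\leq y\}$, and put $\phi=e^{sF_n/2}\psi$. Then $\Gamma^{\otimes n}(\psi)=\mathcal N^{\otimes n}(\phi)$, $\phi_R\leq e^{sy}\psi_R$ and $\|\phi\|^2\leq e^{sy}$. So (\ref{mult}) gives
$$
Q(\Gamma^{\otimes n}(\psi)\|\sigma^{\otimes n}\otimes\psi_R)\leq\exp(sy+s^2y+ns\eta+n\kappa s^2).
$$
For $y\leq nt$ it follows that $L_{y+3\eta n}(\Gamma^{\otimes n}(\psi)\|\sigma^{\otimes n}\otimes\psi_R)\leq e^{-s\eta n}$. For $y>nt$ the left side vanishes by (\ref{Weyl}). Lemma \ref{shot} now gives the claim with $c=s\eta/2$.
\end{proof}

\begin{lemma}\label{var}
Assume in addition that $F\geq rI$, where $r\geq0$. For every $\eps>0$ and all large $n$ there is an $\lceil e^{nr}\rceil$-simulator $\Psi$ such that
$$
D(\Gamma^{\otimes n}(\psi)\|\Psi(\psi))\leq\Tr F_n\psi-nr+2\eps n\quad\textrm{for all inputs }\psi.
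$$
\end{lemma}

\begin{proof}
Let $Q_k$, with $k$ an integer, be the nonzero spectral projectors of $F_n$ for the intervals $(k-1,k]$. Their number $N$ is $O(n)$, and $x_k\doteq k+\eps n-nr\geq0$ for each of them. Let $\Psi_k$ be the simulator of Lemma \ref{level} for $y=k$. Divide its messages into at most $3e^{x_k}$ groups, each of size at most $\lceil e^{nr}\rceil$.

The parties share the states needed for all the $\Psi_k$. The sender measures $\{Q_k\}$, performs the measurement of $\Psi_k$, and transmits only the position of the outcome within its group. With probability $1/2$ the receiver outputs $\pi_X^{\otimes n}$. Otherwise the receiver guesses $k$ and then the group uniformly at random and decodes accordingly, producing a fixed state if the guess specifies no message. This defines $\Psi$.

Put $\omega=\Gamma^{\otimes n}(\psi)$, $\psi_k=Q_k\psi Q_k$ and $p_k=\Tr\psi_k$. The correct guesses and (\ref{Weyl}) give, respectively,
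\begin{equation}\label{guess}
\Psi(\psi)\geq\frac1{6N}\sum_ke^{-x_k}\Psi_k(\psi_k),\qquad\omega\leq2d^{2n}\Psi(\psi).
\end{equation}
For $x\geq0$ let $Q_>$ be the sum of the $Q_k$ with $x_k>x$. By (\ref{CS}) and the pinching inequality,
$$
\psi\leq(1+1/n)\,Q_>\psi Q_>+(n+1)N\sum_{x_k\leq x}\psi_k.
$$
Apply $\Gamma^{\otimes n}$ and use $\|\Gamma^{\otimes n}(\psi_k)-\Psi_k(\psi_k)\|_1\leq18e^{-cn}p_k$. With $t_n=\ln(6(n+1)N^2)$, the first inequality in (\ref{guess}) yields
$$
L_{t_n+x}(\omega\|\Psi(\psi))\leq(1+1/n)\sum_{x_k>x}p_k+18(n+1)Ne^{-cn}.
$$
By the second inequality in (\ref{guess}), the left side vanishes for $x\geq\ln(2d^{2n})$. Integrating up to this point and using (\ref{Fr}), we obtain
$$
D(\omega\|\Psi(\psi))\leq1+t_n+(1+1/n)\sum_kp_kx_k+o(1)
$$
uniformly in $\psi$. It remains to note that $t_n=O(\ln n)$ and $\sum_kp_kx_k\leq\Tr F_n\psi+1+\eps n-nr=O(n)$.
\end{proof}

\section{Applications}

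\subsection{Channels with and without jumps}

Put $\beta_*=\inf\{\beta>0:\Tr e^{-\beta H}<+\infty\}$, and assume that $\beta_*$ is finite. For $\beta>\beta_*$ and the Gibbs state $\gamma_\beta$, every state of finite energy satisfies
$$
S(\rho)=\beta\Tr H\rho+\ln\Tr e^{-\beta H}-D(\rho\|\gamma_\beta).
$$
So the entropy is bounded on the set $\{\rho:\Tr H\rho\leq E\}$, and its jumps there do not exceed $\beta_*E$. For a purification $\psi$ of $\rho$ we have $D(\psi\|\rho\otimes\psi_R)=2S(\rho)$. Hence Shirokov's inequality (\ref{nmp}) and Proposition \ref{tail}B show that, for every channel,
\begin{equation}\label{Hag}
C(E)<+\infty\qquad\textrm{and}\qquad J(E)\leq2\beta_*E.
\end{equation}
In particular, $J=0$ for every channel whose input consists of finitely many bosonic modes, with $H$ the photon number operator. Whenever $J=0$, the limit in Theorem \ref{main} is
$$
f_r(E)=\sup_{x\geq E}\ \frac Ex\,\max\{C(x)-r,0\}.
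$$

\begin{example}
Let $H=0$. Consider the classical channel with inputs $(k,x)$, where $k\geq1$ and $1\leq x\leq2^k$, which transmits its input with probability $1/k$ and otherwise outputs a common erasure symbol. Take the output distribution with weight $1-\eta$ at the erasure symbol and $\eta2^{-k}/(k(k+1))$ at $(k,x)$. The relative entropy of the output for $(k,x)$ with respect to it is at most
$$
\ln2-\ln(1-\eta)+k^{-1}\ln((k+1)/\eta).
$$
Hence $C<+\infty$. Let $P_m$ correspond to the erasure symbol and the symbols with $k\leq m$. The same estimate gives $\lim_mC_m\leq\ln2$, while a uniform input with fixed $k>m$ gives $C_m\geq\ln2$. So $J=\ln2$: one bit of error per use remains at every rate. The inputs with $k=1,2$ show that $C\geq2\ln2$, so both regimes in (\ref{intro}) occur.
\end{example}

\subsection{The reverse Shannon theorem under a peak energy constraint}

Call a rate $r\geq0$ \emph{sufficient} at energy $E$ if there are $\lceil e^{nr}\rceil$-simulators $\Psi_n$ such that $\|\Phi^{\otimes n}(\psi)-\Psi_n(\psi)\|_1\to0$ uniformly over all inputs supported in the spectral subspace $\{H_n\leq nE\}$.

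\begin{theorem}\label{peak}
If $C(E)<+\infty$ and $J(E)=0$, then the infimum of the rates sufficient at energy $E$ is $C(E)$. This applies to every channel if $\,\Tr e^{-\beta H}<+\infty$ for all $\beta>0$.
\end{theorem}

\begin{proof}
The second claim follows from (\ref{Hag}). Let $r=C(E)+3\eta$ and $0<\eps<\eta$. The function $J$ is concave and nonnegative, so it vanishes identically. Hence (\ref{jb}) holds with $\ell=0$ for some $m$.

Let $a+\lambda x$ be an affine majorant of $C$ that touches it at $E$. For a given $n$ we may restrict $A$ to the subspace $\{H\leq nE\}$, on which $F=aI+\lambda H$ is bounded. Apply Lemma \ref{level} to $\Gamma_m$ with $y=nC(E)$, recalling that $c$ does not depend on $F$. By (\ref{mix}) and (\ref{glue}) we obtain an $M_0$-simulator $\Psi$, where $M_0=\lceil e^{n(C(E)+\eps)}\rceil$, such that
$$
D(\Phi^{\otimes n}(\psi)\|\Psi(\psi))\leq2\eps(1+E)n+o(1)
$$
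uniformly over the admissible inputs. Since $L_t$ is nonincreasing in $t$, (\ref{Fr}) and (\ref{sim}) give
$$
L_{\eta n+\ln M_0}(\Phi^{\otimes n}(\psi)\|\sigma\otimes\psi_R)\leq2\eps(1+E)/\eta+o(1).
$$
By Lemma \ref{shot}, the upper limit of the optimal trace norm error at rate $r$ is at most $12\sqrt{2\eps(1+E)/\eta}$. As $\eps$ is arbitrary, $r$ is sufficient.

Let $r<C(E)$. By continuity of $C$ and lower semicontinuity of the mutual information, there is a finite rank state $\rho$ with $\Tr H\rho<E$ and $I(\rho,\Phi)>r$. Let $\psi$ be its purification with finite-dimensional $R$. By the law of large numbers, the distance from $\psi^{\otimes n}$ to the admissible inputs tends to zero. If $r$ were sufficient, the Alicki--Fannes--Winter bound would give $I(B^n\!:\!R^n)=nI(\rho,\Phi)+o(n)$ for the state $\Psi_n(\psi^{\otimes n})$. But this quantity is at most $\ln\lceil e^{nr}\rceil$ by (\ref{sim}).
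\end{proof}

\begin{example}
The condition $J(E)=0$ cannot be dropped. Let $0<\beta_*<+\infty$, and let $\Phi$ be the erasure channel with erasure probability $1/2$. Then $I(\rho,\Phi)=S(\rho)$, so $C(E)<2\beta_*E$ for large $E$. Let $N(x)$ be the dimension of $\{H\leq x\}$. By the formula for the abscissa of convergence of a Dirichlet series, $\limsup_{x\to+\infty}x^{-1}\ln N(x)=\beta_*$. Put a maximally entangled state of rank $N(nE)$ into the first use and ground states into the others. The true output passes the test for this entangled state with probability $1/2$. By (\ref{sim}), the output of an $M$-simulator passes it with probability at most $M/N(nE)^2$. So no rate below $2\beta_*E$ is sufficient.
\end{example}

\subsection{Redundancy of a family of states}

In dimension $d$ there is a state $\upsilon_n$ such that $\theta^{\otimes n}\leq(n+1)^{d^2}\upsilon_n$ for all states $\theta$ \cite{CKR}. Thus one state approximates all tensor powers with vanishing relative entropy per copy. In infinite dimensions the maximal jump measures the failure of this property.

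\begin{theorem}\label{red}
Let $\{\rho_x\}$ be a countable family of states with finite Holevo capacity, and let $J$ be the maximal jump of the channel $\Phi(\rho)=\sum_x\langle x|\rho|x\rangle\rho_x$ for $H=0$. Then
$$
\lim_{n\to+\infty}\frac1n\,\inf_\sigma\,\sup_xD(\rho_x^{\otimes n}\|\sigma)=J,
$$
where the infimum is over all states of $B^n$.
\end{theorem}

\begin{proof}
For this channel the reference system can be prepared from the label $x$. So $C$ and $C_m$ are the Holevo capacities of $\{\rho_x\}$ and $\{\Lambda_m(\rho_x)\}$. Take $\tau$ and $c=C_m+\varphi(\delta_m)$ from the proof of Proposition \ref{tail}. By (\ref{chain}),
$$
D(\rho_x^{\otimes n}\|\upsilon_n\otimes\tau^{\otimes n})\leq d^2\ln(n+1)+nc.
$$
Mapping $B_0B_1$ back to $B$, and letting $n\to+\infty$ and then $m\to+\infty$, we get the upper bound.

For the lower bound, fix $n$ and $\sigma$. Put $\theta_x=\bar P_m\rho_x\bar P_m$ and $w_x=(1-\Tr\theta_x)^{n-1}$. After applying $\Lambda_m^{\otimes n}$, consider the block in which only the $i$-th system is orthogonal to $e_1$. In this block $\rho_x^{\otimes n}$ becomes $w_x\theta_x$, and $\sigma$ becomes an operator $\sigma_i$ whose trace tends to zero as $m\to+\infty$. Therefore
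$$
D(\rho_x^{\otimes n}\|\sigma)\geq\sum_{i=1}^nD(w_x\theta_x\|\sigma_i)\geq(1-\delta_m)^{n-1}\sum_{i=1}^nD(\theta_x\|\sigma_i)-n\delta_m.
$$
Put $\hat\sigma_i=\sigma_i\oplus(1-\Tr\sigma_i)e_1$. Then $D(\theta_x\|\sigma_i)=D(\Lambda_m(\rho_x)\|\hat\sigma_i)-o(1)$ uniformly in $x$. The average of $D(\Lambda_m(\rho_x)\|\hat\sigma_i)$ over any distribution of $x$ is at least the corresponding Holevo quantity. Choose distributions for which this quantity is at least $C_m-1/m$, and let $m\to+\infty$. We obtain $\sup_xD(\rho_x^{\otimes n}\|\sigma)\geq nJ$.
\end{proof}

\end{document}
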